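# Rough Readouts Reveal the Graph Filter: Minimax Rates Faster than Root-n

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the aggregate-and-readout model of semi-supervised node regression, features pass through a polynomial graph filter and then through an unknown readout. Existing theory controls the prediction error. We ask how accurately the filter itself can be recovered, and find that the answer improves as the readout gets rougher. For readouts of exact smoothness $\alpha\in(0,1)$ in dimension $d$, we determine the minimax rate on every connected graph of bounded degree. With $\nu$ expected labels, it is $\nu^{-(d+2)/(4\alpha+2d)}$ unless $d=1$ and $\alpha\le1/4$. For $d=1$ it becomes $1/(\nu\sqrt{\log\nu})$ at $\alpha=1/4$ and $\nu^{-2/(4\alpha+1)}$ below that value. All these rates beat $\nu^{-1/2}$, and one estimator attains them without knowing $\alpha$ or the feature distribution. A Brownian readout gives the rate $\nu^{-3/4}$. The results carry over to the classical single-index model.

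## 1 Introduction

Many graph neural networks (GNNs) work in two stages. A polynomial filter mixes the node features over a few hops, and a nonlinear readout turns the mixture into a prediction. Chen, Donnat, Klopp and Schmidt-Hieber [2] formalize this architecture as the regression model
$$Y_i=\varphi^*\Big(\sum_{j=1}^k\theta_j(\mathbf S^j\mathbf X)_{i,\cdot}\Big)+\varepsilon_i,$$
where each of $n$ responses is observed with probability $\pi$. They bound the prediction error of the least-squares GNN. Like later work on node-level generalization [7], this concerns the composed map. The coefficients $\theta_j$ have a meaning of their own, since they say how much each hop matters. We ask how well they can be estimated when $\varphi^*$ is unknown.

The model resembles an index model, for which the familiar rate is $(n\pi)^{-1/2}$ [4, 5, 9, 11]. That rate is the natural benchmark for a differentiable readout. The readout in the first experiment of [2], however, is a Brownian path, and roughness has two opposing effects. It makes the responses more sensitive to the filter, but it also hides the fine detail of the readout on which this sensitivity rests. We determine the exact balance. The contributions are as follows.

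(i) **An adaptive estimator that beats the parametric rate** (Theorem 1). It applies to every smoothness $\alpha\in(0,1)$, every feature dimension and every connected graph of bounded degree, as soon as $n\pi\to\infty$.

(ii) **A matching lower bound** (Theorem 2). The bounds agree up to constants, including the logarithm at the phase transition $\alpha=1/4$.

(iii) **Brownian readouts and single-index models** (Corollaries 3 and 4). For the Brownian readout of [2] the optimal rate is $(n\pi)^{-3/4}$. In a single-index model with an unknown rough link, the exponent of the optimal rate ranges over the whole interval $(1/2,2)$.

Fast rates are known for a scalar shift of an irregular signal [1, 8]. To our knowledge, they have not been obtained for filters or index vectors with an unknown link. Appendix A gives a comparison and credits the ideas we use.

Section 2 describes the model. Section 3 contains the estimator and the main results, Section 4 two examples, and Section 5 concluding remarks. The proofs are in Appendices B and C.

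*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $B(x,r)$ for a closed ball, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and $\mathcal F$ for the Fourier transform. For a function $\psi$ on $\mathbb R^d$, let $\psi_h=h^{-d}\psi(\cdot/h)$. The standard Gaussian density on $\mathbb R^d$ is $g$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model, but not on $n$, $\pi$ or the particular graph.

## 2 Statistical setting

Fix integers $d\ge1$, $k\ge2$, $\Delta\ge2$ and a number $\beta>0$. Let $\widetilde{\mathbf A}$ be the adjacency matrix, with self-loops added, of an undirected graph on $n$ nodes. Let $\widetilde{\mathbf D}$ be its degree matrix.

**Assumption 1.** The graph is connected and has maximum degree at most $\Delta$. The operator $\mathbf S$ is one of $\widetilde{\mathbf A}$, $\widetilde{\mathbf D}^{-1}\widetilde{\mathbf A}$ and $\widetilde{\mathbf D}^{-1/2}\widetilde{\mathbf A}\widetilde{\mathbf D}^{-1/2}$. The rows $X_i$ of $\mathbf X$ are i.i.d. on $[0,1]^d$, with a fixed unknown density $p_X$ that is Hölder of order $s=1+d/2$ on this cube.

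A common factor of the filter coefficients can be moved into the readout, so we normalize the first coefficient to one. For $\theta=(\theta_2,\dots,\theta_k)^\top\in\Theta=[-\beta,\beta]^{k-1}$, set
$$Z_i(\theta)=U_i+V_i\theta .$$
Here $U_i=(\mathbf S\mathbf X)_{i,\cdot}^\top$, and $V_i\in\mathbb R^{d\times(k-1)}$ has columns $(\mathbf S^j\mathbf X)_{i,\cdot}^\top$ for $2\le j\le k$. The responses are
$$Y_i=\varphi^*(Z_i(\theta^*))+\varepsilon_i,\tag{1}$$
with i.i.d. standard normal errors independent of $\mathbf X$. We observe $\mathbf S$, $\mathbf X$ and $(Y_i)_{i\in\Omega}$. Each node belongs to $\Omega$ with probability $\pi$, independently of everything else. All limits are taken as $\nu=n\pi\to\infty$.

Choose a constant $M$ such that $Z_i(\theta)$ always lies in $[-M+1,M-1]^d$ for $\theta\in\Theta$, and put $D=[-M,M]^d$. The $L^2$ modulus of continuity on $B\subset D$ is
$$w_B(\varphi,h)^2=\sup_{|u|\le h}\int_{B\cap(B-u)}\big(\varphi(z+u)-\varphi(z)\big)^2dz .$$
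Let $\alpha\in(0,1)$, $K\ge1$ and $r\in(0,1]$. The class $\mathcal R(\alpha,K,r)$ consists of the Borel functions $\varphi:D\to[-K,K]$ such that
$$w_D(\varphi,h)\le Kh^\alpha\quad\text{and}\quad w_B(\varphi,h)\ge h^\alpha/K\tag{2}$$
for all $0<h\le1/K$ and all balls $B\subset D$ of radius $r$.

The first inequality is weaker than $\alpha$-Hölder continuity, up to the value of $K$. The second is a self-similarity condition in the spirit of [3]. Some such condition is needed. For a Lipschitz readout, the Kullback–Leibler divergence between two filters is $O(\nu|\theta-\theta'|^2)$, so $\nu^{-1/2}$ cannot be beaten over a whole Hölder ball.

## 3 Estimation of the filter

### 3.1 Construction of the estimator

Plot the responses against $Z_i(\theta)$. An error $\delta$ in the filter moves each point by $V_i\delta$ and blurs all detail finer than $|\delta|$. We therefore look for the filter that makes the plot sharpest.

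**Thinning.** For each node $i$, fix a shortest path $i,i_1,\dots,i_k$ to a node at distance $k$. Such a node exists for large $n$. List the nodes $m$ within distance $k$ of $i$, starting with $i_1,\dots,i_k$, and call the array $((\mathbf S^j)_{i,m})_{j\le k,\,m}$ the *type* of $i$. Among the nodes of the most frequent type, choose a maximal set $I$ with mutual distances larger than $2k$.

Let $\chi:\mathbb R^d\to[0,1]$ be infinitely differentiable and positive exactly on $(0,1)^d$. Keep each $i\in I\cap\Omega$ independently with probability $\prod_{l=1}^k\chi(X_{i_l})$. Relabel the retained observations as $O_i=(U_i,V_i,Y_i)$, $i=1,\dots,N$.

**Focusing.** Put $\kappa=-\sum_{j=1}^d\partial_j^2(g*g)$, and measure sharpness at scale $h$ by
$$Q_h(\theta)=\frac1{N(N-1)}\sum_{i\ne j}Y_iY_j\,\kappa_h\big(Z_i(\theta)-Z_j(\theta)\big).$$
Use the grid $h_l=2^{-l}/\log N$, $0\le l\le\lceil2\log_2N\rceil$. Let $\widetilde\theta_0$ maximize $Q_{h_0}$ over $\Theta$. For $l\ge1$, let $\widetilde\theta_l$ maximize $Q_{h_l}$ over $\Theta\cap B(\widetilde\theta_{l-1},h_{l-1})$. Call the last iterate $\widetilde\theta$.

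Let $\widehat b$ be the largest grid point $h$ with $Q_h(\widetilde\theta)\le1/(Nh^d)$, or the smallest grid point if there is none.

**Debiasing.** Changing $\theta$ also warps the plot, so $\mathbb EQ_h$ need not peak exactly at $\theta^*$. We correct this by centering $V_i$ given $Z_i(\theta)$. Take $L\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $G_{h,b}(\theta)\in\mathbb R^{k-1}$ be the average, over distinct $i,j,m$, of
$$Y_iY_j\,L_b\big(Z_i(\theta)-Z_m(\theta)\big)\,(V_i-V_m)^\top(\nabla\kappa)_h\big(Z_i(\theta)-Z_j(\theta)\big).$$
There are three cases.

- (a) If $d=1$ and $\widehat bN^{2/3}<1/\log N$, set $\widehat\theta=\widetilde\theta$.
- (b) If $d=1$ and $1/\log N\le\widehat bN^{2/3}\le\log N$, let $\mathcal J$ be the set of grid points in $[N^{-3/4},\widehat b]$.
- (c) Otherwise let $\mathcal J=\{\widehat b\}$.

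In cases (b) and (c), let $\widehat\theta$ minimize
$$\Big|\sum_{h\in\mathcal J}h^{1/2}G_{h,\widehat b}(\theta)\Big|\quad\text{over}\quad\Theta\cap B\Big(\widetilde\theta,\frac{\min\mathcal J}{\log N}\Big).$$
If the sample is too small for these definitions to make sense, set $\widehat\theta=0$.

### 3.2 Convergence rate

Define
$$\rho_\nu=\begin{cases}\nu^{-\frac{d+2}{4\alpha+2d}},& d\ge2\ \text{ or }\ \alpha>1/4,\\[2pt] \nu^{-1}(\log\nu)^{-1/2},&d=1,\ \alpha=1/4,\\[2pt] \nu^{-\frac2{4\alpha+1}},&d=1,\ \alpha<1/4.\end{cases}$$

**Theorem 1.** *Under Assumption 1 there is $r_0\in(0,1]$, depending only on $d,k,\Delta,\beta,p_X$, such that for all $\alpha\in(0,1)$ and $K\ge1$,*
$$\lim_{t\to\infty}\limsup_{\nu\to\infty}\ \sup\ \mathbb P\big(|\widehat\theta-\theta^*|>t\rho_\nu\big)=0 .$$
*The supremum is over all admissible graphs and operators, all $\theta^*\in\Theta$ and all $\varphi^*\in\mathcal R(\alpha,K,r_0)$.*

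The proof is in Appendix C.1. The rates have the following interpretation. The readout can be learned down to the scale $b=\nu^{-1/(2\alpha+d)}$, where its slope is about $b^{\alpha-1}$. This yields information $\nu b^{2\alpha-2}$ about the filter, and hence the first rate $b^{1+d/2}$. Finer detail cannot be learned, but it still correlates the responses of nodes with nearly equal propagated features. Scale $h<b$ contributes information $\nu^2h^{4\alpha+d-2}$ in this way. The fine scales dominate when $4\alpha+d<2$, and they all contribute equally when $4\alpha+d=2$.

This accuracy does not follow from a bound on prediction risk. For an $\alpha$-Hölder readout, an error of size $b$ in the filter costs only $O(b^{2\alpha})$, which is the usual nonparametric risk. Yet $\rho_\nu$ is polynomially smaller than $b$.

### 3.3 Lower bound

The rate is optimal on each admissible graph and near almost every filter.

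**Theorem 2.** *Under Assumption 1 there is a finite union $\mathcal E$ of affine hyperplanes, depending only on $k$ and $\Delta$, with the following property. For all $\alpha\in(0,1)$ and $r\in(0,1]$ there is $K$, and for each $\theta^0\in\Theta\setminus\mathcal E$ there is $c>0$, such that for all large $\nu$ and all admissible graphs and operators,*
$$\inf_{\check\theta}\ \sup_{\theta^*\in\Theta\cap B(\theta^0,\rho_\nu)}\ \sup_{\varphi^*\in\mathcal R(\alpha,K,r)}\mathbb P\big(|\check\theta-\theta^*|\ge c\rho_\nu\big)\ge\frac13 .$$
*The infimum is over all estimators, which may be randomized and may use $\alpha$ and $p_X$.*

The proof is in Appendix C.2. Thus neither adaptation to $\alpha$ nor thinning costs more than a constant factor.

## 4 Two examples

The first experiment of [2] uses a ring graph, neighborhood averaging and uniform scalar features, so Assumption 1 holds. Its readout, before discretization, is
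$$\varphi^*(z)=\operatorname{BM}\big(\operatorname{Sigmoid}(z/\text{scale})\big),\tag{3}$$
where BM is a Brownian motion independent of the features, the errors and $\Omega$.

**Corollary 3.** *Let Assumption 1 hold with $d=1$, and let $\varphi^*$ be given by (3). For almost every Brownian path, $|\widehat\theta-\theta^*|=O_{\mathbb P}(\nu^{-3/4})$ uniformly in $\theta^*$. The conclusion of Theorem 2 holds with $\rho_\nu=\nu^{-3/4}$ when the supremum over readouts is replaced by the average over the Brownian path.*

The second example has no graph.

**Corollary 4.** *Consider $N$ i.i.d. observations from the single-index model $Y=\varphi^*(U+V\theta^*)+\varepsilon$, with independent standard normal noise. Suppose $(U,V)$ has a compactly supported $3/2$-Hölder density on $\mathbb R^k$. Then Theorems 1 and 2 hold with $d=1$, $\nu=N$, no thinning and $\mathcal E=\emptyset$. The constants now depend on the density of $(U,V)$.*

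## 5 Conclusion

A rougher readout makes the filter easier to estimate, even though the readout is unknown. For scalar features and $\alpha\le1/4$, the error in the hop weights is even smaller than the reciprocal of the number of labels.

We have not tracked how the constants depend on $\Delta$ and $k$, and thinning is wasteful in this respect. Limit distributions and efficient constants remain open. So does the question of whether the least-squares GNN of [2] recovers the filter at the rate $\rho_\nu$.

## Appendix A: Related works

The closest results concern a single shift parameter. Castillo and Cator [1] estimate the center of symmetry of an unknown nondifferentiable signal in white noise. They obtain fast semiparametric rates, prove that the rates available for a known signal cannot be reached, and indicate that there may be room for improvement. The criterion $Q_h$ is a relative of their cumulated periodogram. Koike [8] finds the rate $n^{-3/4}$ for a small lag between two correlated Brownian motions observed with noise of constant variance. This is the exponent of Corollary 3, obtained there in a parametric Gaussian model. McKeague and Sen [10] obtain fast rates for a point of impact when the fractal trajectories are observed.

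In our problem every observation is displaced by a different amount, and the displacement depends on its position through an unknown design law. This causes the bias that the last step of the estimator removes. Our upper bound also holds for each deterministic readout satisfying (2), and it is sharp for all $\alpha$ and $d$.

Several ingredients come from other settings. Centering the covariates given the index is standard [4]. Density weighting appears in [11], iterative refinement of the index in [5], and bias correction by higher-order U-statistics in [12]. The scale $N^{-2/(4\alpha+d)}$ reached by focusing is the detection scale of nonparametric testing [6].

## Appendix B: Key supporting lemmas and proofs

**Lemma 5.** *With probability tending to one, $N\asymp\nu$. Given the set of retained nodes, the $O_i$ are i.i.d. and satisfy (1). The density $f$ of $(U_i,V_i)$ is compactly supported and $s$-Hölder on the whole space. It belongs to a finite family determined by $d,k,\Delta,p_X$.*

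*Proof.* The entries of $\mathbf S,\dots,\mathbf S^k$ lie in a finite set determined by $k$ and $\Delta$. Hence the number of types is bounded and $|I|\asymp n$. The balls of radius $k$ around the nodes of $I$ are disjoint. This gives independence and shows that $N$ is binomial with mean of order $\nu$. Retention does not depend on the errors, so (1) is preserved.

Given retention, the features in the ball around $i$ remain independent. The features $X_{i_1},\dots,X_{i_k}$ then have density proportional to $\chi p_X$, which is $s$-Hölder on $\mathbb R^d$. The entry $(\mathbf S^j)_{i,i_l}$ vanishes for $l>j$ and is positive for $l=j$. Thus $(U_i,V_i)$ is an invertible linear image of $(X_{i_1},\dots,X_{i_k})$ plus an independent bounded term. Its law depends only on the type. ∎

Until the end of Appendix C.1 we condition on the retained set. Multiply $\varphi^*$ by a fixed smooth cutoff that equals one on $[-M+1,M-1]^d$ and is supported in the interior of $D$. This does not change the data. The resulting function $\varphi$ on $\mathbb R^d$ is bounded, is compactly supported, and satisfies
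$$\|\varphi(\cdot+u)-\varphi\|_2\lesssim|u|^\alpha\qquad\text{for all }u.\tag{4}$$

Write $Z_i=Z_i(\theta^*)$ and $\delta=\theta-\theta^*$. The vector $\delta$ may range over any fixed bounded set. The pair $(Z_i,V_i)$ has density $p(z,v)=f(z-v\theta^*,v)$, with marginal $\bar p(z)=\int p(z,v)\,dv$. The densities of the $Z_i(\theta)$ are uniformly bounded.

By Lemma 5 there are constants $c,r_0>0$, not depending on $\theta^*$ or $\varphi^*$, and a point $(z_0,v_0)$ such that
$$p\ge c\quad\text{on }B(z_0,3r_0)\times B_0,\qquad B_0=B(v_0,r_0).$$
We may take $r_0\le1$. This is the radius in Theorem 1. Let $\zeta$ be a translate of a fixed smooth function with $\mathbf 1_{B(z_0,r_0)}\le\zeta\le\mathbf 1_{B(z_0,2r_0)}$. All bounds below are uniform in $\theta^*\in\Theta$ and $\varphi^*\in\mathcal R(\alpha,K,r_0)$.

Call $a(z,v)$ a *weight* if it is bounded by $C$, is $C$-Lipschitz in $z$, and vanishes outside a fixed compact set. Define
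$$T_h[a,\psi](y)=\iint a(z,v)\varphi(z)\psi_h(y-z-v\delta)\,dz\,dv .$$

**Lemma 6.** *Let $a$ be a weight, $\psi$ a Schwartz function with integral zero, and $h\le1$. Then $\|\psi_h*\varphi\|_2\lesssim h^\alpha$ and $\|T_h[a,\psi]\|_2\lesssim h^\alpha$. Moreover,*
$$\Big\|T_h[a,\psi]-\int a(\cdot-v\delta,v)\,(\psi_h*\varphi)(\cdot-v\delta)\,dv\Big\|_2+\big\|\zeta\,(\psi_h*\varphi)-\psi_h*(\zeta\varphi)\big\|_2\lesssim h.\tag{5}$$

*Proof.* The first bound follows from (4) and the identity $\psi_h*\varphi=\int\psi(u)[\varphi(\cdot-hu)-\varphi]\,du$.

For fixed $v$, replacing $a(z,v)$ by $a(y-v\delta,v)$ changes the integral over $z$ by at most $Ch(|\varphi|*\bar\psi_h)(y-v\delta)$, where $\bar\psi(u)=|u||\psi(u)|$. The inequalities of Young and Minkowski then bound the first term of (5). The second term is treated in the same way. The bound on $T_h$ follows from (5) and the first bound. ∎

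**Lemma 7.** *There is a constant $R$ such that, for all small $h$,*
$$\int_{1/R\le|h\xi|\le R}|\mathcal F(\zeta\varphi)(\xi)|^2d\xi\gtrsim h^{2\alpha}.$$
*Consequently $\|\zeta\,(\psi_h*\varphi)\|_2\gtrsim h^\alpha$ for $\psi=\nabla g$ and for the Hessian $\psi=\nabla^2g$.*

*Proof.* Put $e=|\mathcal F(\zeta\varphi)|^2$. The function $\zeta\varphi$ also satisfies (4). Applying Plancherel's identity and averaging over $|u|\le1/x$ gives $\int_{|\xi|\ge x}e\lesssim x^{-2\alpha}$. Since $\alpha<1$, summation over dyadic shells gives $\int_{|\xi|\le x}|\xi|^2e\lesssim x^{2-2\alpha}$.

On $B(z_0,r_0)$ we have $\zeta\varphi=\varphi^*$. Hence (2) yields
$$h^{2\alpha}\lesssim\int(1\wedge|h\xi|)^2e\le\int_{1/R\le|h\xi|\le R}e+C(R^{2\alpha-2}+R^{-2\alpha})h^{2\alpha}.$$
Take $R$ large. The last assertion follows from Plancherel's identity, (5) and $h=o(h^\alpha)$. ∎

The next lemma shows that a wrong filter lowers the expected sharpness.

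**Lemma 8.** *Let $q_h(\delta)=\mathbb EQ_h(\theta^*+\delta)$. For all small $h$ we have $q_h(0)\asymp h^{2\alpha}$, and there is a constant $c_0>0$ such that*
$$q_h(0)-q_h(\delta)\ge c_0h^{2\alpha}\qquad\text{whenever }|\delta|\ge h .$$

*Proof.* We have $\kappa_h(x-x')=\int(\nabla g)_h(y-x)^\top(\nabla g)_h(y-x')\,dy$. Therefore $q_h(\delta)=\|T\|_2^2$ with $T=T_h[p,\nabla g]$. Put $F=(\nabla g)_h*\varphi$. Lemmas 6 and 7 give
$$q_h(0)=\|\bar pF\|_2^2+o(h^{2\alpha})\asymp h^{2\alpha}.$$
Let $\epsilon=h^{(1-\alpha)/2}$.

*Case $|\delta|>\epsilon$.* Write $T=(\nabla g)_h*\Psi$, where $\Psi(y)=\int p(y-v\delta,v)\varphi(y-v\delta)\,dv$. A translation of $v$ gives
$$\Psi(y+u)=\int p\big(y-v\delta,\ v+u\delta^\top/|\delta|^2\big)\varphi(y-v\delta)\,dv .$$
Since $p$ is Lipschitz in $v$, we get $\|\Psi(\cdot+u)-\Psi\|_2\lesssim|u|/|\delta|$. Thus $\|T\|_2\lesssim h/\epsilon=o(h^\alpha)$, which suffices.

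*Case $h\le|\delta|\le\epsilon$.* By (5) and the Lipschitz property of $p$, the function $T(y)$ equals $\int p(y,v)F(y-v\delta)\,dv$ up to $o(h^\alpha)$ in $L^2$. Expanding the square gives
$$q_h(\delta)=\iint\bar p(y)p(y,v)|F(y-v\delta)|^2\,dv\,dy-\tfrac12\mathcal D+o(h^{2\alpha}),$$
where
$$\mathcal D=\iiint p(y,v)p(y,v')\,|F(y-v\delta)-F(y-v'\delta)|^2\,dv\,dv'\,dy .$$
After the substitution $x=y-v\delta$, the first integral equals $\|\bar pF\|_2^2+O(\epsilon h^{2\alpha})=q_h(0)+o(h^{2\alpha})$. The same substitution shows that
$$\mathcal D\gtrsim\iint_{B_0^2}\big\|\zeta\,[F-F(\cdot+(v-v')\delta)]\big\|_2^2\,dv\,dv' .$$

Put $\widetilde F=(\nabla g)_h*(\zeta\varphi)$. For $|u|\lesssim\epsilon$, (5) and the Lipschitz property of $\zeta$ give $\zeta F(\cdot+u)=\widetilde F(\cdot+u)+o(h^\alpha)$ in $L^2$. Let $\gamma$ be the characteristic function of the uniform law on $B_0$. Plancherel's identity gives
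$$\mathcal D\ge c\int|h\xi|^2e^{-|h\xi|^2}\,|\mathcal F(\zeta\varphi)(\xi)|^2\,\big(1-|\gamma(\xi\delta^\top)|^2\big)\,d\xi-o(h^{2\alpha}).$$
On the annulus of Lemma 7 we have $|\xi\delta^\top|=|\xi||\delta|\ge1/R$, so $|\gamma|$ is bounded away from one there. Hence $\mathcal D\gtrsim h^{2\alpha}$. ∎

We turn to the fluctuations. Write $x_i=Z_i(\theta)$.

**Lemma 9.** *Let $\Gamma$ and $\Lambda$ be fixed partial derivatives, possibly of order zero, of $\kappa$ and $L$ respectively. Let $P_1,P_2,P_3$ be fixed monomials, and let $N^{-1/d}\le b\le1$. For a finite sum $\Phi=\sum_hc_h\Gamma_h$ over scales $h\le1$, put $\tau=\sum_h|c_h|h^\alpha$. Let $W$ be the U-statistic with kernel*
$$u=Y_1Y_2P_1(V_1)P_2(V_2)\Phi(x_1-x_2)\cdot\big[P_3(V_3)\Lambda_b(x_1-x_3)\big],$$
*where the factor in brackets may be omitted. Then*
$$|\mathbb EW|\lesssim\sum_h|c_h|h^{2\alpha},\qquad\operatorname{Var}W\lesssim\frac{\tau^2}N+\frac{\|\Phi\|_2^2}{N^2}.$$

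*Proof.* Let $\lambda(y)=\mathbb E[P_3(V_3)\Lambda_b(y-x_3)]$, or $\lambda=1$ if the bracket is omitted. In the first case $\lambda$ is the convolution of $\Lambda_b$ with a bounded Lipschitz function, so it is bounded and Lipschitz uniformly in $b$. Hence
$$a_1(z,v)=p(z,v)P_1(v)\lambda(z+v\delta),\qquad a_2(z,v)=p(z,v)P_2(v)$$
are weights.

The function $\Gamma_h(x-x')$ is a finite sum of terms $\pm\int\psi_h(y-x)\widetilde\psi_h(y-x')\,dy$, where $\psi$ and $\widetilde\psi$ are derivatives of $g$ of positive order. Each term contributes $\pm c_h\langle T_h[a_1,\psi],T_h[a_2,\widetilde\psi]\rangle$ to the mean. Lemma 6 gives the first bound.

For $A\subset\{1,2,3\}$, let $u_A=\mathbb E[u\mid O_i,\ i\in A]$. Hoeffding's decomposition gives
$$\operatorname{Var}W\lesssim\sum_{A\ne\emptyset}N^{-|A|}\,\mathbb Eu_A^2 .$$
The functions $t_1=\sum_hc_hT_h[a_1,\Gamma(-\cdot)]$ and $t_2=\sum_hc_hT_h[a_2,\Gamma]$ have $L^2$ norms $O(\tau)$. The $x_i$ have bounded densities, and $\mathbb E[Y_i^2\mid U_i,V_i]\lesssim1$. Together with Young's inequality, this gives the following bounds up to constants.

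| $A$ | Bound on $\lvert u_A\rvert$ | Bound on $\mathbb Eu_A^2$ |
|---|---|---|
| $\{1\}$ | $\lvert Y_1t_2(x_1)\rvert$ | $\tau^2$ |
| $\{2\}$ | $\lvert Y_2t_1(x_2)\rvert$ | $\tau^2$ |
| $\{3\}$ | $\int\lvert t_2(x)\Lambda_b(x-x_3)\rvert dx$ | $\tau^2$ |
| $\{1,2\}$ | $\lvert Y_1Y_2\Phi(x_1-x_2)\rvert$ | $\lVert\Phi\rVert_2^2$ |
| $\{1,3\}$ | $\lvert Y_1t_2(x_1)\Lambda_b(x_1-x_3)\rvert$ | $b^{-d}\tau^2$ |
| $\{2,3\}$ | $\lvert Y_2\rvert\int\lvert\Phi(x-x_2)\Lambda_b(x-x_3)\rvert dx$ | $\lVert\Phi\rVert_2^2$ |
| $\{1,2,3\}$ | $\lvert u\rvert$ | $b^{-d}\lVert\Phi\rVert_2^2$ |

Without the bracket, only subsets of $\{1,2\}$ occur. The variance bound follows from $Nb^d\ge1$. ∎

Now let $W=Q_h$, or let $W=G_{h,b}$ with $h\le b$ and $b$ as in Lemma 9. Each entry of $h^j\nabla_\theta^jW$ is a sum of boundedly many statistics covered by the lemma, with bounded coefficients. Put
$$\eta_h^2=\frac1{Nh^{2\alpha}}+\frac1{N^2h^{4\alpha+d}} .$$
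For each fixed $j$, these entries have variance $O(h^{4\alpha}\eta_h^2)$, and
$$|h^j\nabla^j\mathbb EW(\theta)|\lesssim h^{2\alpha}.\tag{6}$$
Rescale a ball $B\subset\mathbb R^{k-1}$ of radius $4h$ to the unit ball and apply the Sobolev embedding $H^{k+1}\subset C^1$. This gives
$$\mathbb E\sup_B\big(|W-\mathbb EW|^2+h^2|\nabla W-\nabla\mathbb EW|^2\big)\lesssim h^{4\alpha}\eta_h^2.\tag{7}$$

**Lemma 10.** *For small $h$ and $h\le b\le1$,*
$$|\mathbb EG_{h,b}(\theta^*)|\lesssim h^\alpha b^s,\qquad h\nabla\mathbb EG_{h,b}(\theta^*)=-J_h+O(bh^\alpha),$$
*where $J_h$ is symmetric with smallest eigenvalue at least $ch^{2\alpha}$.*

*Proof.* Here $\delta=0$. Put $\Xi(z,v)=\int(v-v'')p(z,v'')\,dv''$. Then $\int\Xi(z,v)p(z,v)\,dv=0$. The moment conditions on $L$ give, uniformly in $z$ and bounded $v$,
$$\mathbb E[L_b(z-Z_3)(v-V_3)]=\Xi(z,v)+O(b^s).\tag{8}$$
Therefore
$$\mathbb EG_{h,b}(\theta^*)=\mathbb E\big[\varphi(Z_1)\,(\Xi(Z_1,V_1)+O(b^s))^\top\,T_h[p,\nabla\kappa](Z_1)\big].$$
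The term containing $\Xi$ vanishes, and Lemma 6 bounds the remainder.

In $h\nabla\mathbb EG_{h,b}$, the derivative falls on one of the two kernels. Suppose it falls on $L_b$. This produces a factor $(h/b)(\nabla L)_b$. Integrating $(\nabla L)_b(z-Z_3)$ times a monomial in $V_3$ gives $O(b)$, because $\int\nabla L=0$ and $p$ is Lipschitz. Integrating out $O_2$ gives a function of $Z_1$ with $L^2$ norm $O(h^\alpha)$. This part is therefore $O(h^{1+\alpha})$.

By (8) and Lemma 6, the other part equals
$$\mathbb E\big[\varphi(Z_1)\varphi(Z_2)\,\Xi(Z_1,V_1)^\top(\nabla^2\kappa)_h(Z_1-Z_2)(V_1-V_2)\big]+O(b^sh^\alpha).$$
Comparing Fourier transforms gives the matrix identity
$$(\nabla^2\kappa)_h(z-z')=-\int(\nabla^2g)_h(y-z)\,(\nabla^2g)_h(y-z')\,dy .$$
Insert this identity and apply (5) to both factors. With the symmetric matrix function $H=(\nabla^2g)_h*\varphi$, the expectation becomes $-J_h+O(h^{1+\alpha})$, where
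$$\begin{aligned}J_h&=\iiint p(y,v)p(y,v')\,\Xi(y,v)^\top H(y)^2(v-v')\,dv\,dv'\,dy\\&=\frac12\iiint\bar p(y)p(y,v)p(y,v')\,(v-v')^\top H(y)^2(v-v')\,dv\,dv'\,dy .\end{aligned}$$
The second equality follows by centering $v$ and $v'$ at $\mathbb E[V_1\mid Z_1=y]$.

For a unit vector $e$, restrict the last integral for $e^\top J_he$ to $y\in B(z_0,2r_0)$ and $v,v'\in B_0$. Under the uniform law on $B_0^2$, the vector $(v-v')e$ is isotropic, with a variance that does not depend on $e$. Hence $e^\top J_he\gtrsim\|\zeta H\|_2^2\gtrsim h^{2\alpha}$ by Lemma 7. ∎

## Appendix C: Proof of main theorems

### C.1 Proof of Theorem 1

By Lemma 5 it suffices to prove the rate $\rho_N$ conditionally on the retained set. Put
$$h_*=N^{-2/(4\alpha+d)},\qquad b_*=N^{-1/(2\alpha+d)}.$$
The ratio $h_*/b_*$ tends to zero polynomially.

**Step (I): Accuracy of focusing.** Let $E_l$ be the event that $|Q_{h_l}-\mathbb EQ_{h_l}|<c_0h_l^{2\alpha}/2$ throughout $B(\theta^*,4h_l)$. For $l=0$, require this throughout $\Theta$ instead. By (7), $\mathbb P(E_l^c)\lesssim\eta_{h_l}^2$ for $l\ge1$. Covering $\Theta$ by balls gives $\mathbb P(E_0^c)\lesssim(\log N)^{k-1}\eta_{h_0}^2\to0$.

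On $E_0\cap\dots\cap E_l$ we have $|\widetilde\theta_l-\theta^*|\le h_l$. For $l=0$ this follows from Lemma 8. If it holds at stage $l-1$, the next search region contains $\theta^*$ and lies in $B(\theta^*,4h_l)$, so Lemma 8 applies again.

The later iterations move by at most $2h_l$ in total, whatever the data. Thus $|\widetilde\theta-\theta^*|\le3h_l$ on this event. For fixed $t\ge1$ and large $N$, choose a grid point $h_l\in[th_*,2th_*)$. Summing the geometric bounds gives
$$\mathbb P\big(|\widetilde\theta-\theta^*|>6th_*\big)\lesssim t^{-(4\alpha+d)}+o(1).\tag{9}$$

**Step (II): The selected scale.** The sum of $\eta_h^2$ over grid points $h\ge b_*/\log N$ tends to zero. Combine (7), (9), Lemma 8 and the case $j=1$ of (6). With probability tending to one, $Q_h(\widetilde\theta)\asymp h^{2\alpha}$ simultaneously at all these grid points. On this event $\widehat b\asymp b_*$.

It follows that, with probability tending to one, the estimator selects case (a) if $d=1$ and $\alpha<1/4$, case (b) if $d=1$ and $\alpha=1/4$, and case (c) otherwise. In case (a), (9) is the assertion. In the other cases $\widehat b$ lies in a deterministic set of boundedly many grid points. By a union bound, we may replace it with a deterministic $b\asymp b_*$.

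**Step (III): Inverting the estimating equation.** Put $\underline h=\min\mathcal J$ and
$$G=\frac1{|\mathcal J|}\sum_{h\in\mathcal J}h^{1-2\alpha}G_{h,b}.$$
In both cases $|G|$ is a positive multiple of the function minimized by $\widehat\theta$. The matrix $J=|\mathcal J|^{-1}\sum_hh^{-2\alpha}J_h$ has smallest eigenvalue at least $c$. Lemma 10, (7) and the case $j=2$ of (6) give
$$\sup_{B(\theta^*,\,2\underline h/\log N)}|\nabla G+J|=O\big(b\underline h^{-\alpha}+1/\log N\big)+O_{\mathbb P}(\eta_{\underline h})=o_{\mathbb P}(1).$$
For the last equality, note that in case (c), $\underline h=b$ and $\eta_b^2\asymp b^d$. In case (b), $b\asymp N^{-2/3}$, $\underline h\ge N^{-3/4}$ and $\eta_{\underline h}^2\lesssim N^{-1/2}$.

In both cases $h_*=o(\underline h/\log N)$. By (9), with probability tending to one, the final search region contains $\theta^*$ and lies in the ball above. Hence, with probability tending to one,
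$$|\widehat\theta-\theta^*|\lesssim|G(\widehat\theta)-G(\theta^*)|\le2|G(\theta^*)|.$$

**Step (IV): The size of $G(\theta^*)$.** In case (c), Lemmas 9 and 10 and $N\asymp b^{-2\alpha-d}$ give
$$\mathbb E|G(\theta^*)|^2\lesssim b^{2-4\alpha}\Big(b^{2\alpha+2s}+\frac{b^{2\alpha}}N+\frac{b^{-d}}{N^2}\Big)\lesssim b^{d+2}\asymp\rho_N^2 .$$

In case (b), $|\mathcal J|\asymp\log N$, and Lemma 10 gives $|\mathbb EG(\theta^*)|\lesssim b^{9/4}\asymp N^{-3/2}$. Apply Lemma 9 with
$$\Phi=|\mathcal J|^{-1}\sum_{h\in\mathcal J}h^{1/2}(\kappa')_h .$$
Then $\tau\lesssim b^{3/4}/|\mathcal J|\asymp N^{-1/2}/\log N$. For $h'\le h$,
$$(hh')^{1/2}\big|\langle(\kappa')_h,(\kappa')_{h'}\rangle\big|\le(hh')^{1/2}\|(\kappa')_h\|_\infty\|(\kappa')_{h'}\|_1\lesssim(h'/h)^{1/2}.$$
Summing over the dyadic scales gives $\|\Phi\|_2^2\lesssim1/|\mathcal J|$. Thus $\mathbb E|G(\theta^*)|^2\lesssim1/(N^2\log N)=\rho_N^2$. Markov's inequality completes the proof. ∎

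### C.2 Proof of Theorem 2

We return to the full data and draw the readout from a Gaussian prior. The Brownian readout is treated at the same time.

**Step (I): Two priors.** Both have the form $\varphi=\sum_{j\ge0}\varphi_j$, where the $\varphi_j$ are independent centered Gaussian fields on $\mathbb R^d$ with covariances $c_j$.

- The *stationary prior* has $c_j(z,z')=2^{-2j\alpha}\sigma(2^j(z-z'))$, where $\sigma=\chi*\chi(-\cdot)$ is smooth, compactly supported and positive definite.
- The *Brownian prior* is (3), with $d=1$ and $\alpha=1/2$. Here $\varphi_j$ is level $j$ of the Lévy–Ciesielski expansion in tent functions, composed with the sigmoid. The linear term is included in $\varphi_0$.

The sigmoid is bi-Lipschitz on bounded sets. Hence both priors satisfy, on bounded sets,
$$\begin{gathered}\mathbb E(\varphi_j(z)-\varphi_j(z'))^2\lesssim2^{2j(1-\alpha)}|z-z'|^2,\qquad|c_j|\lesssim2^{-2j\alpha},\\ \operatorname{Lip}(c_j)\lesssim2^{j(1-2\alpha)},\qquad c_j(z,z')=0\ \text{ if }|z-z'|>C2^{-j}.\end{gathered}\tag{10}$$
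They also satisfy $\mathbb E(\varphi(z+u)-\varphi(z))^2\asymp|u|^{2\alpha}$ for $|u|\le1$. For the stationary prior, the lower bound comes from the first level at which $2^j|u|$ exceeds the support radius of $\sigma$. By Kolmogorov's criterion we may take $\varphi$ continuous.

**Step (II): The priors concentrate on the class.** Fix a cube $Q$ and a coordinate vector $e$. Put $u=2^{-l}e$ and
$$A_l=\int_Q(\varphi(z+u)-\varphi(z))^2dz .$$
Then $\mathbb EA_l\asymp2^{-2l\alpha}$. By Gaussianity, $\operatorname{Var}A_l$ is twice the squared $L^2(Q\times Q)$ norm of the covariance of the increments.

By (10) and the Cauchy–Schwarz inequality, level $j$ contributes at most $C2^{-2j\alpha}(1\wedge2^{j-l})^2$ to this covariance. Its contribution is supported on a set of measure $O(2^{-jd})$. With $a=(1-\alpha)\wedge\frac12$, it follows that
$$\sqrt{\operatorname{Var}A_l}\lesssim\sum_j2^{-j(2\alpha+a)}(1\wedge2^{j-l})^2\lesssim2^{-l(2\alpha+a)} .$$
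Chebyshev's inequality and the Borel–Cantelli lemma give $A_l/\mathbb EA_l\to1$ almost surely.

Take $Q=D$ and decompose an arbitrary shift into dyadic steps along the axes. This gives the upper bound in (2), with a random constant. For the lower bound, choose finitely many cubes so that every ball of radius $r/2$ in $D$ contains one of them. Apply the convergence to these cubes with $2^{-l}\in(h/2,h]$ and $h\le r/2$. Thus
$$\varphi\in\bigcup_{K\ge1}\mathcal R(\alpha,K,r)\quad\text{almost surely}.\tag{11}$$
The classes increase with $K$, so one of them has prior probability at least $0.9$.

**Step (III): Pairs of nodes.** We can write $Z_i(\theta)-Z_l(\theta)=\sum_m\ell_{ilm}(\theta)X_m$. The affine functions $\ell_{ilm}$ belong to a finite list determined by $k$ and $\Delta$. Let $\mathcal E$ be the union of the zero sets of those members of the list that do not vanish identically.

Call a pair $(i,l)$ *tied* if all its $\ell_{ilm}$ vanish identically. This includes $i=l$. Tied nodes are within distance $2k$, so there are $O(n)$ tied pairs.

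For any other pair, some $|\ell_{ilm}|$ is bounded below on a fixed neighborhood of $\theta^0\notin\mathcal E$. Since $p_X$ is bounded, $Z_i(\theta)-Z_l(\theta)$ has a uniformly bounded density for $\theta$ in that neighborhood.

**Step (IV): The divergence.** Choose $\theta^1\in\Theta$ at distance $t=\epsilon\rho_\nu$ from $\theta^0$, where $\epsilon\in(0,1)$. Let $b=2^{-j_0}\asymp\nu^{-1/(2\alpha+d)}$.

Reveal $\sum_{j<j_0}\varphi_j$ to the statistician, which can only increase the divergence. Given this function, $\mathbf X$ and $\Omega$, the labels under $\theta^m$ are Gaussian with some mean $\mu_m$ and covariance $\Sigma_m\succeq\mathbf I$, for $m=0,1$. The sum of the two conditional Kullback–Leibler divergences is
$$\tfrac12(\mu_0-\mu_1)^\top(\Sigma_0^{-1}+\Sigma_1^{-1})(\mu_0-\mu_1)+\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\big].$$
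Hence the divergence between the two prior mixtures satisfies
$$\mathrm{KL}\le\mathbb E|\mu_0-\mu_1|^2+\mathbb E|\Sigma_0-\Sigma_1|^2 .$$
By (10), the first term is $O(\nu t^2b^{2\alpha-2})=O(t^2b^{-d-2})$.

Put $a_j=2^{-2j\alpha}(1\wedge2^jt)$. Again by (10),
$$|(\Sigma_0-\Sigma_1)_{il}|\lesssim\sum_{m=0}^1\sum_{j\ge j_0}a_j\,\mathbf 1\big\{|Z_i(\theta^m)-Z_l(\theta^m)|\le C2^{-j}\big\}.$$
For a pair that is not tied, Step (III) bounds the second moment of this entry by a constant times
$$\sum_{j,j'\ge j_0}a_ja_{j'}2^{-d(j\vee j')}=\sum_{j,j'\ge j_0}(a_j2^{-jd/2})(a_{j'}2^{-j'd/2})2^{-d|j-j'|/2}\lesssim\sum_{j\ge j_0}a_j^22^{-jd}.$$
The expected number of ordered pairs of distinct labeled nodes is at most $\nu^2$.

Tied pairs contribute nothing under the stationary prior. Under the Brownian prior they contribute at most $C\nu(\sum_ja_j)^2\lesssim\nu t^2\log^2(1/t)=o(1)$. Altogether,
$$\mathrm{KL}\lesssim t^2b^{-d-2}+\nu^2\sum_{j\ge j_0}2^{-j(4\alpha+d)}(1\wedge2^jt)^2+o(1).$$
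Using $\nu^2\asymp b^{-4\alpha-2d}$ and $t\le b$, we obtain
$$\mathrm{KL}\lesssim o(1)+\begin{cases}t^2b^{-d-2},&4\alpha+d>2,\\ \nu^2t^2\log(1/t),&4\alpha+d=2,\\ \nu^2t^{4\alpha+d},&4\alpha+d<2.\end{cases}$$
In all three cases $\mathrm{KL}\le C\epsilon+o(1)$.

**Step (V): Conclusion.** Choose $\epsilon$ so that $\mathrm{KL}\le1/50$ for large $\nu$. By Pinsker's inequality, the two mixtures are within total variation distance $0.1$. Every estimator therefore errs by at least $t/2$ with probability at least $0.45$ under one of them. Restricting the stationary prior to the class chosen in Step (II) removes probability at most $0.1$, and $0.35>1/3$. ∎

### C.3 Proofs of the corollaries

For Corollary 3, (11) places almost every path in $\mathcal R(1/2,K,r_0)$ for some $K$, so Theorem 1 applies. The lower bound is Step (V) of Appendix C.2 for the Brownian prior, without the final restriction.

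For Corollary 4, the proof of Theorem 1 uses the graph only through Lemma 5, whose conclusions now hold by assumption. The proof of Theorem 2 uses it only in Step (III). By independence, $Z_i(\theta)-Z_l(\theta)$ now has a uniformly bounded density for all $i\ne l$ and $\theta\in\Theta$, so no exceptional set is needed. ∎
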